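\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal D}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Lack of controllability to trajectories]
{Remark on the lack of controllability to trajectories of a simplified
fluid-structure interaction model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a point mass in a viscous Burgers fluid, controlled from one side. If the
interface is kept fixed, this system is known to be locally exactly controllable to every
trajectory. We show that this is false, for controls of any size, if the interface moves
with the body. Without external forces it fails in small time for an explicit controlled
trajectory. With suitable smooth time independent forces it fails in every time for an
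uncontrolled stationary solution, and no control can produce an arbitrarily large rate of
decay to this solution.
\end{abstract}

\maketitle

\section{Introduction and main results}

We study a point body of mass $M>0$ moving in a viscous fluid which fills $\Omega=(0,b)$.
The velocity $w(t,x)$ of the fluid and the position $h(t)\in\Omega$ of the body satisfy
\begin{align}
w_t-w_{xx}+ww_x&=f+\chi_\omega u &&\mbox{in } Q_+=\{0<t<T,\ h(t)<x<b\},\label{e1}\\
w_t-w_{xx}+ww_x&=f &&\mbox{in } Q_-=\{0<t<T,\ 0<x<h(t)\}.\label{e2}
\end{align}
The body follows the fluid and obeys Newton's law:
\begin{equation}\label{e3}
w(t,h(t))=h'(t),\qquad Mh''(t)=[w_x](t,h(t))+r(t).
\end{equation}
The boundary and initial conditions are
\begin{equation}\label{e4}
w(t,0)=w(t,b)=0,\qquad w(0,\cdot)=w_0,\quad h(0)=h_0.
\end{equation}
Here $f\in C^\infty([0,T]\times[0,b])$ and $r\in L^2(0,T)$ are given forces, and
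$\omega=(d,b)$ with $0<d<b$. The control $u\in L^2$ acts only to the right of the body.
By a solution we mean a pair such that $h\in H^2(0,T)$, $0<h<b$,
$w\in C([0,T];H^1_0(\Omega))$ and $w\in H^{1,2}(Q_\pm)$. A {\it trajectory}
$(\bar w,\bar h)$ is a solution corresponding to some control $\bar u$. For $(w_0,h_0)$
close to $(\bar w(0,\cdot),\bar h(0))$, one asks for a control such that
\begin{equation}\label{e5}
w(T,\cdot)=\bar w(T,\cdot),\qquad h(T)=\bar h(T).
\end{equation}

Imanuvilov \cite{Im} studied this model with the interface frozen at a fixed point. He
proved that the velocity is then locally exactly controllable to every trajectory. His
theorem allows any time $T$, any forces $f,r$ and any control $\bar u$. We show that it
cannot be extended to the system (\ref{e1})--(\ref{e4}). The obstruction comes from the
following trajectories, which we call {\it singular}.

\medskip
{\bf Condition 1.} {\it The function $\bar h$ belongs to $C^\infty[0,T_1]$, the function
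$\bar w$ is $C^\infty$ on $\Sigma=\{0\le t\le T_1,\ 0\le x\le\bar h(t)\}$, and there is
$p\in C^\infty(\Sigma)$ with $p(0,\bar h(0))=1$ such that
\begin{equation}\label{sing}
\begin{gathered}
p_t+p_{xx}+(\bar wp)_x=0\quad\mbox{on }\Sigma,\qquad \int_0^{\bar h(t)}p(t,x)\,dx=0,\\
p_x(t,0)=p_x(t,\bar h(t))=p_{xx}(t,\bar h(t))=0 .
\end{gathered}
\end{equation}}

For a singular trajectory we put $\ell=\bar h(0)$, $\psi(t,x)=\int_0^xp(t,y)\,dy$ and
\begin{align*}
\Lambda&=\ell-h_0+\int_0^\ell\psi(0,x)\,(\bar w(0,x)-w_0(x))\,dx,\\
\D(t)&=\Vert w(t,\cdot)-\bar w(t,\cdot)\Vert_{L^2(\Omega)}+|h(t)-\bar h(t)| .
\end{align*}

{\bf Remark.} {\it To the left of the body the linearized system is
$z_t-z_{xx}+(\bar wz)_x=0$, $z(t,0)=0$, $\eta'=(z+\bar w_x\eta)(t,\bar h-0)$. By
(\ref{sing}) it conserves $p(t,\bar h)\eta+\int_0^{\bar h}\psi z\,dx$. Thus $\Lambda$
measures a direction which the linearized system cannot control.}

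\medskip
Our first result says that, in small time, the nonlinear terms do not recover this
direction, however large the control is.

\begin{theorem}\label{T1}
Let $(\bar w,\bar h)$ satisfy Condition 1. There exist $T_0\in(0,T_1]$ and $c,C>0$ such
that, for every $T\in(0,T_0]$, every control and every solution of
(\ref{e1})--(\ref{e4}) on $[0,T]$,
\begin{equation}\label{low1}
\D(T)\ge c\Lambda-C\,\D(0)^2 .
\end{equation}
\end{theorem}

Problem (\ref{sing}) is overdetermined. Nevertheless singular trajectories exist without
any external force, for every mass and every position of the body outside $\bar\omega$.

\begin{theorem}\label{T2}
Let $f=0$ and $r=0$. There is an absolute constant $\beta\in(2,4)$ with the following
property. For all $M>0$, $\ell\in(0,d)$ and $T_1\in(0,\ell^2/\beta^2)$ there is a
trajectory with
$$
\bar h(t)=\sqrt{\ell^2-\beta^2t}
$$
which satisfies Condition 1. It is driven by a $C^\infty$ control and is $C^\infty$ on
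each side up to the body.
\end{theorem}

If forces are allowed, as they are in \cite{Im}, the restriction on $T$ can be removed
and the target can be stationary and uncontrolled.

\begin{theorem}\label{T3}
For every $\ell\in(0,d)$ there exist a time independent force $f\in C^\infty[0,b]$, a
constant $r\ne0$, a stationary solution $(\bar w(x),\ell)$ with $\bar u=0$ which
satisfies Condition 1, and constants $c,C>0$ such that, for every $T>0$, every control
and every solution of (\ref{e1})--(\ref{e4}) on $[0,T]$,
\begin{equation}\label{low2}
\D(T)\ge e^{-10T/\ell^2}\left(c\Lambda-C\,\D(0)^2\right).
\end{equation}
\end{theorem}

So (\ref{e5}) cannot be achieved even approximately if $\Lambda>(C/c)\D(0)^2$. To first
order this condition describes one half of a neighbourhood of the initial point of the
trajectory. In the proofs of (\ref{low1}) and (\ref{low2}) we use only equation
(\ref{e2}) and the conditions $w(t,0)=0$, $w(t,h)=h'$. Hence both bounds remain true with
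a boundary control at $x=b$ and with an additional control force on the body, that is,
{\it even if the motion of the body can be prescribed at will}.

The theorem of \cite{Im} prescribes the final velocity only. This weaker property also
fails.

\medskip
{\bf Corollary 1.} {\it Consider the trajectory of Theorem \ref{T2} with $T\le T_0$, or
the trajectory of Theorem \ref{T3} with any $T>0$. There is $\phi\in C_0^\infty(0,\ell)$
such that, for all small $\ep>0$, no solution with $h_0=\ell$ and
$w_0=\bar w(0,\cdot)-\ep\phi$ satisfies $w(T,\cdot)=\bar w(T,\cdot)$, whatever $h(T)$ is.}

\medskip
{\bf Proof.} Since $\psi_x(0,\ell)=1$, we can take $\phi$ with
$\int\psi(0,x)\phi\,dx=1$. Then $\Lambda=\ep$, and $\D(T)>0$ for small $\ep$. If
$w(T,\cdot)=\bar w(T,\cdot)$, it follows that $h(T)\ne\bar h(T)$. As $\bar h(T)<d$,
interior parabolic regularity shows that $w(T,\cdot)$ is smooth near $\bar h(T)$. But
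$[\bar w_x]=M\bar h''-r\neq0$ at this point in both examples. $\blacksquare$

\medskip
We make no claim about trajectories with $f=r=\bar u=0$, and we do not know whether
examples with $f=r=0$ exist for large $T$ in a fixed domain.

The model was introduced by V\'azquez and Zuazua \cite{VZ}. Local controllability to rest
was proved in \cite{DF} with two boundary controls and in \cite{LTT} with one. A control
acting on the body was considered in \cite{CMRT} and \cite{RRT}. Apart from \cite{Im},
the closest work is that of Badra and Takahashi \cite{BT}. With one input they stabilize
a stationary state at any rate below a threshold. They obtain every rate if a unique
continuation property holds or if two inputs are used. Theorem \ref{T3} shows that with
one input an arbitrary rate is in general impossible, also for the nonlinear system and
for open loop controls of any size. For other free boundary problems, local controllability
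is known to constant flows for the Burgers equation with a free end \cite{GZ}, and to
positive trajectories for the Stefan problem \cite{BFS}.

For the Burgers equation without a body, the negative results of \cite{FG} and \cite{GI}
concern global controllability; the use of the Hopf--Cole transformation together with a
comparison principle for such a purpose is in \cite{GI}. Local quadratic obstructions for
a small scalar control $u(t)$ were found by Marbach \cite{Ma}; see also \cite{NT}.
Theorem \ref{T1} is an analogue of the rigidity of short abnormal curves in finite
dimensions \cite{BH}.

The proofs use the {\it square} $\sigma$ of the Hopf--Cole transform of $w-\bar w$. It
satisfies a continuity equation with velocity $w$, so it has no flux through the body.
Therefore the derivative of $\int_0^hp\sigma\,dx$ does not contain $h'$, and this integral
is almost decreasing. Large motions of the body are handled by a maximum principle for
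$\sigma^{-1}\int_x^h\sigma\,dy$. The example of Theorem \ref{T2} is built from two
eigenfunctions of a harmonic oscillator.

\medskip
{\bf Notations.} We write $[v](t,x)=v(t,x+0)-v(t,x-0)$ and $a_+=\max(a,0)$. The space
$H^{1,2}(Q_\pm)$ consists of the functions $v$ with $v,v_t,v_x,v_{xx}\in L^2(Q_\pm)$.
The letters $c,C$ denote positive constants which depend neither on $T$ nor on the
control nor on the solution $(w,h)$.

\section{A priori estimates}

In this section $(\bar w,\bar h)$ is a singular trajectory and $(w,h)$ is any solution on
$[0,T]$, $T\le T_1$. Let $V\in C^\infty([0,T_1]\times[0,b])$ coincide with $\bar w$ on
$\Sigma$. We extend $p$ by
$$
p(t,x)=p(t,\bar h(t))\quad\mbox{for } x\ge\bar h(t).
$$
By (\ref{sing}) the functions $p,p_t,p_x,p_{xx}$ are continuous. We set
$$
F(t,x)=\int_0^x(V_t-V_{xx}+VV_x-f)\,dy,
$$
so that $F=0$ on $\Sigma$. On $\overline{Q_-}$ we define $z=w-V$ and
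$$
\rho=\exp\Big(-\frac12\int_0^xz(t,y)\,dy-\frac12\int_0^tz_x(s,0)\,ds\Big),
\qquad\sigma=\rho^2,
$$
$$
m(t,x)=\int_x^{h(t)}\sigma(t,y)\,dy,\qquad N(t)=m(t,0),\qquad R=\frac m\sigma .
$$
We have $z(t,0)=0$ and $z_t=(z_x-Vz-z^2/2-F)_x$. Hence
\begin{equation}\label{rho}
\rho_x=-\tfrac12z\rho,\qquad \rho_t-\rho_{xx}+V\rho_x=\tfrac12F\rho,
\end{equation}
\begin{equation}\label{cont}
w\sigma=V\sigma-\sigma_x,\qquad \sigma_t+(w\sigma)_x=(V_x+F)\sigma-2\rho_x^2 .
\end{equation}
The functions $\rho,\rho_x,R,R_x$ are continuous on $\overline{Q_-}$. By parabolic
regularity (see e.g. \cite{LSU}), $w$ and $\rho$ are smooth for $0<t\le T$,
$0\le x<h(t)$.

\begin{proposition}\label{P1}
If $q,q_t,q_x,q_{xx}$ are continuous and $q_x(t,0)=0$, then
\begin{equation}\label{id}
\frac d{dt}\int_0^hq\sigma\,dx=\int_0^h\big(q_t+q_{xx}+(Vq)_x+Fq\big)\sigma\,dx
-2\int_0^hq\rho_x^2\,dx-(q_x\sigma)(t,h).
\end{equation}
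\end{proposition}

{\bf Proof.} Since $w(t,0)=0$ and $w(t,h)=h'$, by (\ref{cont}) the left-hand side equals
$$
\int_0^h\big((q_t+wq_x)\sigma+q(V_x+F)\sigma-2q\rho_x^2\big)dx .
$$
We substitute $w\sigma=V\sigma-\sigma_x$ and integrate the term $-q_x\sigma_x$ by parts.
$\blacksquare$

\medskip
Let $g(t,x)=\max_{x\le y\le b}(V_x+F)(t,y)-F(t,x)$.

\begin{proposition}\label{P2}
{\rm (i)} Let $0\le t_1\le t_2\le T$. Let $\Gamma$ be a smooth positive function on
$[t_1,t_2]\times[0,b]$ such that $\Gamma_x(t,0)<-1$ and
\begin{equation}\label{super}
\Gamma_t-\Gamma_{xx}+V\Gamma_x>g\Gamma+\frac{(1+\Gamma_x)(1-3\Gamma_x)}{2\Gamma}.
\end{equation}
If $R<\Gamma$ at $t=t_1$, then $R<\Gamma$ for $t_1\le t\le t_2$.

{\rm (ii)} Let $\Gamma_0(x)$ be smooth and positive on $[0,b]$, with $\Gamma_0'(0)<-1$.
There is $\tau>0$, depending only on $\min\Gamma_0$ and on upper bounds for $\Gamma_0$,
$|\Gamma_0''|$, $|V\Gamma_0'|$ and $g$, such that $R(t_1,\cdot)<\Gamma_0$ implies
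$R(t,\cdot)<2\Gamma_0$ for $t_1\le t\le\min(T,t_1+\tau)$.
\end{proposition}

{\bf Proof.} Let $L=\partial_t-\partial_x^2+V\partial_x$. Integration of (\ref{cont}) over
$(x,h)$ gives
$$
Lm=\int_x^h\big((V_x+F)\sigma-2\rho_x^2\big)dy\le(g+F)m .
$$
In particular $m_t$ is continuous. We also have $L\sigma=(F-z^2/2)\sigma$,
$\sigma_x=-z\sigma$ and $R_x=-1+zR$. Since $Lm=\sigma LR+RL\sigma-2R_x\sigma_x$, we obtain
\begin{equation}\label{sub}
LR\le gR+\frac{z^2R}2-2zR_x=gR+\frac{(1+R_x)(1-3R_x)}{2R}.
\end{equation}
Suppose that $R$ touches $\Gamma$ for the first time at a point $(t,x)$, $t>t_1$. Then
$x\ne h(t)$, because $R(t,h)=0$. Also $x\ne0$, because
$(R-\Gamma)_x(t,0)=-1-\Gamma_x(t,0)>0$. So at this point $R=\Gamma$, $R_x=\Gamma_x$,
$R_{xx}\le\Gamma_{xx}$ and $R_t\ge\Gamma_t$. This contradicts (\ref{super}) and
(\ref{sub}), and proves (i).

For (ii), note that $(1+s)(1-3s)\le4/3$ for all $s$. Take a constant $K$ larger than the
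maximum of $|\Gamma_0''|+|V\Gamma_0'|+2g_+\Gamma_0+2/(3\Gamma_0)$, put
$\tau=\min\Gamma_0/K$, and apply (i) to $\Gamma=\Gamma_0+K(t-t_1)\le2\Gamma_0$.
$\blacksquare$

\begin{proposition}\label{P3}
There are $\ep_1,C>0$, depending only on $b$, $\sup|\bar w|$ and $\sup|V|$, such that if
$\D(t)\le\ep_1$, then
\begin{equation}\label{ratio}
\Big|\frac{\sigma(t,y)}{\sigma(t,x)}-1\Big|\le C\D(t)\le\frac12
\quad\mbox{for }x,y\in[0,h(t)],
\end{equation}
and, for every bounded function $q(x)$ with $\int_0^{\bar h(t)}q\,dx=0$,
\begin{equation}\label{end}
\Big|\int_0^{h(t)}q\sigma\,dx\Big|\le C\sup|q|\ \sigma(t,0)\,\D(t).
\end{equation}
Moreover, if $\D(0)\le\ep_1$, then
\begin{equation}\label{start}
\int_0^{h_0}(p\sigma)(0,x)\,dx=-\Lambda+O(\D(0)^2).
\end{equation}
\end{proposition}

{\bf Proof.} Since $V=\bar w$ for $x\le\bar h$, we have
$\Vert z(t,\cdot)\Vert_{L^1(0,h)}\le C\D(t)$. This gives (\ref{ratio}). Inequality
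(\ref{end}) follows from (\ref{ratio}) and $|\int_0^hq\,dx|\le\sup|q|\,|h-\bar h|$.
At $t=0$ we have $\sigma=1-\int_0^xz\,dy+O(\D(0)^2)$. Hence, up to $O(\D(0)^2)$, the
integral in (\ref{start}) equals
$$
h_0-\ell-\int_0^\ell p(0,x)\int_0^x(w_0(y)-\bar w(0,y))\,dy\,dx .
$$
As $\psi(0,\ell)=0$, integration by parts shows that this is $-\Lambda$. $\blacksquare$

\medskip
In the proofs of (\ref{low1}) and (\ref{low2}) we may assume that
\begin{equation}\label{small}
\ep:=\D(0)\le\ep_0,\qquad \D(T)\le\ep_0,
\end{equation}
where $\ep_0\le\min(1,\ep_1)$ is any fixed positive number. Indeed, for small $c$ and
large $C$ we have $c\Lambda-C\ep^2\le\ep-\ep^2/\ep_0$. This expression never exceeds
$\ep_0$, and it is negative for $\ep>\ep_0$.

\section{Proof of Theorem \ref{T1}}

Let $0<\delta\le\min(1,\ell/8)$ be a small parameter, to be fixed at the end. The
constants $C$ do not depend on $\delta$, while $T_0\le\delta$ and $\ep_0$ do. We take them
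so small that, for $0\le t\le T\le T_0$,
$$
|\bar h(t)-\ell|\le\delta,\quad |h_0-\ell|\le\delta,\quad |h(T)-\ell|\le\delta,\qquad
p(t,x)\ge\tfrac12\ \mbox{ for }x\ge\ell-4\delta .
$$

{\bf Step 1.} {\it Bounds on the motion of the body.} By (\ref{ratio}),
$$
\tfrac12(h-x)\le R\le2(h-x)\quad\mbox{at }t=0\mbox{ and }t=T .
$$
Choose a smooth $\Gamma_0$ with $\Gamma_0'(0)=-2$ and
$0<\Gamma_0(x)-2(\ell+\delta-x)_+\le\delta$. If $T_0$ is small, Proposition \ref{P2} (ii)
gives $R<4(\ell+\delta-x)_++2\delta$ on $[0,T]$. Hence $R<5\ell$, and
\begin{equation}\label{right}
\int_{\bar h}^h\sigma\,dx\le10\,\delta\,\sigma(t,\bar h)\quad\mbox{whenever }h(t)>\bar h(t).
\end{equation}
Next we claim that, for small $T_0$,
\begin{equation}\label{left}
h(t)>\ell-3\delta\quad\mbox{on }[0,T].
\end{equation}
Suppose that $h(t_1)\le\ell-3\delta$. We apply Proposition \ref{P2} (ii) from the time
$t_1$, with a new function $\Gamma_0$ such that $\Gamma_0>5\ell$ on $[0,\ell-3\delta]$ and
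$\Gamma_0(\ell-2\delta)=\delta/4$. It gives $R(T,\ell-2\delta)<\delta/2$. On the other
hand $R(T,\ell-2\delta)\ge\frac12(h(T)-\ell+2\delta)\ge\delta/2$. This proves (\ref{left}).

\medskip
{\bf Step 2.} {\it Energy estimates.} We set
$$
E(t)=\int_0^h\rho_x^2\,dx,\qquad I=\int_0^TE\,dt,\qquad \zeta=\rho-1 .
$$
Identity (\ref{id}) with $q=1$ gives $N'+2E\le CN$. Since $\sigma(0,0)=1$, we obtain
\begin{equation}\label{mass}
\max_{[0,T]}N+I\le C .
\end{equation}
Let $\xi(x)$ be smooth, $0\le\xi\le1$, $\xi=1$ on $[0,\ell-4\delta]$ and $\xi=0$ on
$[\ell-3\delta,b]$. Put $A(t)=\Vert\xi\zeta\Vert_{L^2(0,h)}$. On the support of $\xi$ we
have $x<h$ and $F=0$. Therefore (\ref{rho}) yields
$$
\frac12(A^2)'+\int\xi^2\rho_x^2\,dx=-\int(2\xi'+V\xi)\,\xi\zeta\rho_x\,dx
\le C_\delta A\sqrt E .
$$
Here $A(0)\le C\ep$ and $\int_0^TA\sqrt E\,dt\le\sqrt{TI}\max A$. Hence, if $T_0$ is small,
\begin{equation}\label{loc}
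\max_{[0,T]}A^2+\int_0^T\!\!\int\xi^2\rho_x^2\,dxdt\le C\ep^2+C_\delta TI\le C\ep^2+\delta I .
\end{equation}

{\bf Step 3.} {\it The main functional.} Let
$$
J(t)=\int_0^hp\sigma\,dx,\qquad \mathcal E(t)=J'(t)+2\int_0^hp\rho_x^2\,dx .
$$
We claim that
\begin{equation}\label{err}
|\mathcal E|\le C(J^2+A^2+\delta E).
\end{equation}
The function $p_t+p_{xx}+(Vp)_x+Fp$ is continuous, vanishes on $\Sigma$ and is smooth for
$x\ge\bar h$. So it is $O((x-\bar h)_+)$. By (\ref{sing}) we also have
$|p_x|\le C(\bar h-x)_+^2$. Put $\eta=h-\bar h$. We use (\ref{id}), together with
(\ref{right}) if $\eta>0$ and (\ref{left}) if $\eta\le0$, and obtain
$$
|\mathcal E|\le C\min(\eta^2,\delta)\max_{[0,h]}\sigma .
$$
Let $Z(t)=\max_{[0,h]}|\zeta|$. Since $\xi=1$ on $[0,\ell/2]$, we have $Z^2\le C(A^2+E)$.

If $Z\ge1/2$, then $\sigma\le9Z^2$. Thus $|\mathcal E|\le C\delta Z^2$ and (\ref{err})
holds.

If $Z<1/2$, then $1/4\le\sigma\le9/4$ and $|\mathcal E|\le C\eta^2$. Let
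$h_*=\min(h,\bar h)$. Since $\int_0^{\bar h}p\,dx=0$,
$$
J=\int_0^{h_*}p(\sigma-1)\,dx-\int_{h_*}^{\bar h}p\,dx+\int_{h_*}^hp\sigma\,dx .
$$
The modulus of the first integral is at most $C(A+\delta Z)$. One of the last two
integrals is zero and the other is at least $|\eta|/8$. Hence
$\eta^2\le C(J^2+A^2+\delta^2Z^2)$, and (\ref{err}) holds again.

\medskip
{\bf Step 4.} {\it Conclusion.} By (\ref{mass}) we have $|J|\le C$, so (\ref{err}) gives
$|J'|\le C(|J|+A^2+E)$. By (\ref{start}), (\ref{loc}) and Gronwall's inequality,
$\max|J|\le C(\ep+I)$. Since $I\le C$ and $T\le\delta$, it follows that
\begin{equation}\label{J2}
\int_0^TJ^2\,dt\le C(\ep^2+\delta I).
\end{equation}
We have $p\ge\frac12-C\xi^2$. We integrate $J'=\mathcal E-2\int p\rho_x^2\,dx$ and use
(\ref{loc}), (\ref{err}) and (\ref{J2}):
$$
J(T)\le J(0)-I+C(\ep^2+\delta I).
$$
Now we fix $\delta$ so that $C\delta\le1$ here. By (\ref{start}),
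$J(T)\le-\Lambda+C\ep^2$. By (\ref{ratio}) and (\ref{mass}) we have $\sigma(T,0)\le C$, so
(\ref{end}) gives $|J(T)|\le C\D(T)$. This proves (\ref{low1}). $\blacksquare$

\section{Proof of Theorem \ref{T2}}

Consider the equation
\begin{equation}\label{osc}
-X''+\frac{y^2}{16}X=\nu X .
\end{equation}
Let $\nu_0<\nu_1$ be its first two Neumann eigenvalues on $(0,\beta)$. They depend
continuously on $\beta$. By the min-max principle,
$$
0<\nu_0\le\frac{\beta^2}{48},\qquad
\frac{\pi^2}{\beta^2}\le\nu_1\le\frac{\pi^2}{\beta^2}+\frac{\beta^2}{16}.
$$
So $\nu_0+\nu_1-\beta^2/8$ is positive for $\beta=2$, and for $\beta=4$ it is at most
$\pi^2/16-2/3<0$. We fix $\beta\in(2,4)$ such that
\begin{equation}\label{res}
\nu_0+\nu_1=\beta^2/8 .
\end{equation}
Let $X_0,X_1$ be the eigenfunctions normalized by $X_j(\beta)=1$. Then $X_0>0$ on
$[0,\beta]$.

Put $s=\ell^2/\beta^2-t$ and $y=x/\sqrt s$. The path $\bar h=\beta\sqrt s$ is the line
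$y=\beta$, and $\bar h'=-\beta/(2\sqrt s)$. If $X$ solves (\ref{osc}), direct
differentiation shows that
\begin{equation}\label{cal}
\begin{aligned}
\theta&=s^{\nu-1/4}e^{y^2/8}X(y)&&\mbox{solves }\ \theta_t=\theta_{xx},\\
\varphi&=s^{-\nu-1/4}e^{-y^2/8}X(y)&&\mbox{solves }\ \varphi_t=-\varphi_{xx}.
\end{aligned}
\end{equation}

{\bf Step 1.} {\it The fluid to the left of the body.} Let $\theta^-$ be the function
$\theta$ built from $(\nu_0,X_0)$, and let $\varphi$ be built from $(\nu_1,X_1)$. By the
Hopf--Cole formula,
$$
\bar w=-2\frac{\theta^-_x}{\theta^-}
=-\frac1{\sqrt s}\Big(\frac y2+2\frac{X_0'(y)}{X_0(y)}\Big)
$$
solves (\ref{e2}) with $f=0$. It equals $0$ at $y=0$ and $\bar h'$ at $y=\beta$. Let
$$
p=\theta^-\varphi=s^{\nu_0-\nu_1-1/2}X_0(y)X_1(y).
$$
Then $p_x+\bar wp=\theta^-\varphi_x-\theta^-_x\varphi$, and the $x$-derivative of this
expression is $-p_t$. The Neumann conditions give $p_x=0$ at both ends, and orthogonality
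gives $\int_0^{\bar h}p\,dx=0$. Finally, by (\ref{res}),
$$
(X_0X_1)''(\beta)=\beta^2/8-\nu_0-\nu_1=0 .
$$
Thus a constant multiple of $p$ has all the properties required in Condition 1.

\medskip
{\bf Step 2.} {\it The fluid to the right of the body.} For $n\ge0$ let $Y_n$ solve
(\ref{osc}) with $\nu=\nu_0-n/2$ and $Y_n(\beta)=1$, $Y_n'(\beta)=0$. Since
$\nu_0<\beta^2/16$, we have $Y_n\ge1$ for $y\ge\beta$. On a bounded interval, $Y_n$ and
each of its derivatives are $O(e^{C\sqrt n})$. Therefore the series
$$
\theta^+=\sum_{n=0}^\infty\frac{(M\beta/4)^n}{n!}\,s^{\nu_0-n/2-1/4}e^{y^2/8}Y_n(y)
$$
converges locally uniformly, with all derivatives, for $s>0$ and $y\ge\beta$. By
(\ref{cal}) its sum is a positive solution of the heat equation. So
$W=-2\theta^+_x/\theta^+$ is a smooth solution of the Burgers equation for all
$x\ge\bar h(t)$. At $y=\beta$ we have
\begin{equation}\label{match}
W=\bar h',\qquad \theta^+=\theta^-e^{M\beta/(4\sqrt s)}=\theta^-e^{-M\bar h'/2}.
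\end{equation}
If $\theta>0$ solves the heat equation and $v=-2\theta_x/\theta$ equals $\bar h'$ at
$x=\bar h$, then
$$
\frac d{dt}\log\theta(t,\bar h(t))=-\frac12v_x(t,\bar h)-\frac14(\bar h')^2 .
$$
We apply this to $\theta^+$ and $\theta^-$ and subtract. By (\ref{match}) we get
$W_x(t,\bar h)-\bar w_x(t,\bar h-0)=M\bar h''$, which is (\ref{e3}) with $r=0$.

Take $\xi\in C^\infty[0,b]$ with $\xi=1$ near $[0,d]$ and $\xi(b)=0$. For $x>\bar h(t)$ set
$\bar w=\xi W$ and $\bar u=\bar w_t-\bar w_{xx}+\bar w\bar w_x$. The function $\bar u$ is
smooth and vanishes for $x\le d$. This gives the required trajectory. $\blacksquare$

\section{Proof of Theorem \ref{T3}}

The change of unknowns $w\mapsto\lambda w(\lambda^2t,\lambda x)$,
$h\mapsto\lambda^{-1}h(\lambda^2t)$ preserves the form of the system. So it suffices to
find one number $\ell$ with $\ell^2\le10$ and, for all $b>\ell$ and $M>0$, an example with
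this $\ell$ for which
\begin{equation}\label{goal}
\D(T)\ge e^{-T}(c\Lambda-C\D(0)^2).
\end{equation}

{\bf Step 1.} {\it Construction.} Let $\kappa>0$ be small. Choose a smooth function $W$
on $(-\infty,0]$ such that
$$
W=0\ \mbox{ for }s\le-\kappa,\qquad W(s)=-s\ \mbox{ near }s=0,\qquad -1\le W'\le\kappa .
$$
Let $\Psi$ solve $\Psi''+W\Psi'+\Psi=0$ with $\Psi(0)=0$, $\Psi'(0)=1$. For
$s\le-\kappa$ we can write $\Psi(s)=-\alpha\sin(s+\ell)$, where $\alpha\to1$ and
$\ell\to\pi$ as $\kappa\to0$. In particular $\ell^2\le10$ for small $\kappa$. We set
$$
V(x)=W(x-\ell),\quad P(x)=\Psi'(x-\ell)\quad\mbox{on }[0,\ell],\qquad
P=1\quad\mbox{on }[\ell,\infty).
$$
Near $s=0$ we have $\Psi=s$, so $P=1$ near $x=\ell$. Moreover
\begin{equation}\label{P}
P''+(VP)'+P=0\ \mbox{ on }[0,\ell],\qquad \int_0^\ell P\,dx=0,
\end{equation}
$$
V=0,\quad P=-\alpha\cos x\quad\mbox{on }[0,\ell-\kappa].
$$
On $[\ell-\kappa,\ell]$ we have $P>0$, $P'=O(\kappa)$ and
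$(e^{\int V}P')'=-(1+V')e^{\int V}P\le0$. Since $P'(\ell)=0$, it follows that $P'\ge0$
there. In particular $\sin(\ell-\kappa)\ge0$, so $\ell-\kappa\le\pi$. Consequently
\begin{equation}\label{mono}
0\le P'\le2\quad\mbox{on }[0,\infty).
\end{equation}

Next we choose a smooth positive nonincreasing function $\Gamma$ on $[0,\infty)$, constant
for large $x$, such that
$$
\Gamma(x)=(1+10\kappa)(\ell+3\kappa-x)\quad\mbox{on }[0,\ell+\kappa].
$$
For small $\kappa$ we have $\Gamma\le4$. We extend $V$ smoothly to $[0,\infty)$ so that
$V'\le-1$ on $[\ell,\infty)$ and $V'\le-K$ on $[\ell+\kappa,\infty)$, where $K$ is large.
The force is
$$
f=VV'-V'' .
$$
Thus, in the notation of Section 2, $F=0$ and $g\le\kappa$.

The function $\Gamma$ satisfies (\ref{super}). Indeed, $V\le\kappa^2$, so on
$[0,\ell+\kappa]$ the left-hand side is at least $-2\kappa^2$, while the right-hand side
is at most $4\kappa-40\kappa/8=-\kappa$. On $[\ell+\kappa,\infty)$ we have $V\Gamma'\ge0$
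and $g\le-K$, and we fix $K$ so large that (\ref{super}) holds there too.

We put $\bar w=V$ on $[0,\ell]$. On $[\ell,b]$ we put $\bar w=-2\vartheta'/\vartheta$,
where $\vartheta>0$ is the first Neumann eigenfunction on $(\ell,b)$ of the operator
$-\partial_x^2+V^2/4-V'/2$. Then $\bar w(\ell)=\bar w(b)=0$, and
$\bar w^2/4-\bar w'/2$ differs from $V^2/4-V'/2$ by a constant. Hence
$\bar w\bar w'-\bar w''=f$ on both sides. With $r=-[\bar w'](\ell)$ we obtain a stationary
solution with $\bar u=0$. If $r$ were zero, uniqueness for this ordinary differential
equation would give $\bar w=V$, whereas $V(b)<0$. So $r\ne0$. By (\ref{P}), Condition 1
holds for every $T_1$, with $p=e^tP(x)$.

Now let $(w,h)$ be a solution satisfying (\ref{small}). By (\ref{ratio}) we have
$R(0,x)\le(1+C\ep)(\ell+\ep-x)<\Gamma(x)$, provided that $\ep_0$ is small enough
(depending on $\kappa$ and $b$). Proposition \ref{P2} (i) gives
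\begin{equation}\label{cone}
R(t,x)<\Gamma(x)\le4\quad\mbox{on }\overline{Q_-}.
\end{equation}

{\bf Step 2.} {\it A Lyapunov functional.} Let $x_0=\pi/\sqrt2$ and $x_1=2.4$. For small
$\kappa$ we have $\pi/2<x_0<x_1<3<\ell-\kappa$. We set
$$
J(t)=\int_0^hP\sigma\,dx,\qquad
\Phi(t)=J(t)+\alpha\int_0^{x_0}k\rho_x^2\,dx\quad\mbox{if }h(t)>x_1,
$$
where $k\ge0$ is the weight from Proposition \ref{A1}. By (\ref{P}) and the choice of $V$
we have $P''+(VP)'\le-P$ on $[0,\infty)$. So (\ref{id}) and (\ref{mono}) give
$$
J'+J\le-2\int_0^hP\rho_x^2\,dx .
$$
While $h>x_1$, the function $\rho_x$ solves the heat equation on $[0,x_1]$ and vanishes at
$x=0$. By Proposition \ref{A1}, the second term of $\Phi$ compensates the part of the last
integral over $(0,x_0)$. For $x\ge x_0$ we have $2P(x)\ge-2\alpha\cos x_0\ge1$. Therefore
\begin{equation}\label{lyap}
\Phi'+\Phi\le-\int_{x_0}^{x_1}\rho_x^2\,dx\quad\mbox{as long as }h(t)>x_1 .
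\end{equation}

{\bf Step 3.} {\it Large motions of the body.} The body may leave the region $h>x_1$. The
next proposition will show that it can come back to the stationary solution only through
the set $\{\Phi<0\}$.

\begin{proposition}\label{P4}
There is an absolute constant $\tau>0$ such that the following holds for all sufficiently
small $\kappa$, independently of $b$. Let (\ref{cone}) hold and let
$J(t)\ge-\kappa N(t)$ for some $t\in[0,T]$. Then $h>x_1$ on $[(t-\tau)_+,t]$. If moreover
$t\ge\tau$, then $\Phi(t)\le J(t)+\frac\kappa2N(t)$.
\end{proposition}

{\bf Proof.} All constants in this proof are absolute. We extend $\sigma(t,\cdot)$ and
$m(t,\cdot)$ by zero for $x>h(t)$. On $[0,\ell)$ we set
$$
G=(\ell-x)\sigma-m,\qquad \mu(x)=\frac1{(\ell-x)^2}\int_x^\ell(\ell-y)P'(y)\,dy .
$$
By (\ref{cone}), $G+C\kappa\sigma\ge0$. By (\ref{mono}), $0\le\mu\le1$. Since
$P'=\alpha\sin x$ on $[3,\ell-\kappa]$, we have $\mu\ge c$ on $[0,3]$. Furthermore
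$$
(\ell-x)\mu(x)-\int_0^x\mu\,dy=-P(x)\quad\mbox{on }[0,\ell].
$$
Indeed, both sides have derivative $-P'$, and they agree at $x=0$ because
$\int_0^\ell P\,dx=0$. In particular $\int_0^\ell\mu\,dy=1$, which is the value of $P$ on
$[\ell,\infty)$. Hence Fubini's theorem gives
$$
\int_0^\ell\mu G\,dx=-J\le\kappa N .
$$
It follows that $\int_0^3(G+C\kappa\sigma)\,dx\le C\kappa N$, and so
$\int_0^3|G|\,dx\le C\kappa N$. We have
$$
\Big(\frac m{\ell-x}\Big)_x=-\frac G{(\ell-x)^2},\qquad
\sigma=\frac{m+G}{\ell-x},\qquad m(t,0)=N .
$$
Therefore
\begin{equation}\label{flat}
\int_0^3\Big|\frac{\ell\,\sigma(t,x)}{N(t)}-1\Big|\,dx\le C\kappa .
\end{equation}

Let $C\kappa\le1/10$ in (\ref{flat}). Then $\int_{2.8}^3\sigma\,dx\ge N/(10\ell)$, and
there is $x'\in[2.6,2.8]$ with $\sigma(t,x')\le2N/\ell$. So $x'<h(t)$ and
$R(t,x')\ge1/20$. Fix a smooth positive $\Gamma_0$ such that $\Gamma_0'(0)<-1$,
$\Gamma_0>4$ on $[0,x_1]$ and $\Gamma_0=1/40$ on $[2.6,\infty)$. Since $V\Gamma_0'=0$ and
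$g\le1$, the number $\tau$ given by Proposition \ref{P2} (ii) is absolute. Suppose that
$h(t_1)\le x_1$ for some $t_1\in[(t-\tau)_+,t]$. Then $R(t_1,\cdot)<\Gamma_0$ by
(\ref{cone}), and so $R(t,x')<1/20$. This contradiction proves the first assertion.

If $t\ge\tau$, we apply Proposition \ref{A2} to $\rho$ divided by the constant
$\sqrt{N(t)/\ell}$. By (\ref{flat}) and the inequality $|a-1|\le|a^2-1|$, $a\ge0$, we
obtain $\rho_x^2(t,x)\le C\kappa^{3/2}N(t)$ on $[0,x_0]$. For small $\kappa$ this gives
the second assertion. $\blacksquare$

\medskip
{\bf Step 4.} {\it Conclusion.} We now fix $\kappa$. First we show that if
$\lambda\in(0,1]$, $h>x_1$ on $[t_0,T]$ and $\Phi(t_0)\le-\lambda N(t_0)$, then
\begin{equation}\label{decay}
\D(T)\ge c\lambda e^{-T}.
\end{equation}
Put $B=-e^{T-t_0}J(T)$. Since $J\le\Phi$, inequality (\ref{lyap}) gives
$$
B\ge\lambda N(t_0)+\int_{t_0}^Te^{t-t_0}\int_{x_0}^{x_1}\rho_x^2\,dxdt>0 .
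$$
Let $a(t)=\int\xi\rho\,dx$, where $\xi\ge0$ is smooth, $\xi=1$ on $[0,x_0]$ and $\xi=0$
for $x\ge x_1$. Then $a'=-\int_{x_0}^{x_1}\xi'\rho_x\,dx$. By the Cauchy--Schwarz
inequality,
$$
|a(T)-a(t_0)|^2\le CB,\qquad a(t_0)^2\le CN(t_0)\le CB/\lambda .
$$
By (\ref{ratio}) it follows that $\sigma(T,0)\le Ca(T)^2\le CB/\lambda$. Now (\ref{end})
with $q=P$ gives $B\le Ce^{T}\D(T)B/\lambda$, which is (\ref{decay}).

By (\ref{ratio}) and (\ref{end}) we have $|J(T)|\le C\ep_0N(T)<\kappa N(T)$ if $\ep_0$ is
small. Let $t_*$ be the smallest number in $[0,T]$ such that $J\ge-\kappa N$ on $[t_*,T]$.
By Proposition \ref{P4}, $h>x_1$ on $[(t_*-\tau)_+,T]$.

{\bf Case 1.} Let $t_*\ge\tau$. Then $J(t_*)=-\kappa N(t_*)$, and Proposition \ref{P4}
gives $\Phi(t_*)\le-\frac\kappa2N(t_*)$. By (\ref{decay}), $\D(T)\ge ce^{-T}$. This implies
(\ref{goal}), because $|\Lambda|\le C$.

{\bf Case 2.} Let $t_*<\tau$. Then $h>x_1$ on $[0,T]$. By (\ref{start}) and (\ref{rho}),
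$\Phi(0)\le-\Lambda+C\ep^2$. If the right-hand side is nonnegative, there is nothing to
prove. Otherwise we apply (\ref{decay}) with $t_0=0$ and
$\lambda=(\Lambda-C\ep^2)/N(0)$. Here $c\le N(0)\le C$, and $\lambda\le1$ for small
$\ep_0$. We obtain (\ref{goal}) again. $\blacksquare$

\section{APPENDIX}

We prove the two facts on the heat equation which were used in Section 5. As there,
$x_0=\pi/\sqrt2$ and $x_1=2.4$.

\begin{proposition}\label{A1}
There is a smooth function $k\ge0$ on $[0,x_0]$ with the following property. If $Z$ is a
smooth solution of $Z_t=Z_{xx}$ on $[0,x_0]$ with $Z(t,0)=0$, then
$H(t)=\int_0^{x_0}kZ^2\,dx$ satisfies
$$
H'+H\le-2\int_0^{x_0}Z^2\cos x\,dx .
$$
\end{proposition}

{\bf Proof.} Let $S(x)=\sin(x/\sqrt2)$ and
$$
j(x)=\int_0^xS^2(y)\cos y\,dy
=\sin x\,\cos^2\frac x{\sqrt2}-\frac1{\sqrt2}\cos x\,\sin(\sqrt2x).
$$
The function $j$ vanishes at $0$ and at $x_0$, increases on $[0,\pi/2]$ and decreases on
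$[\pi/2,x_0]$. So $j\ge0$. We set $k(x)=2\int_x^{x_0}jS^{-2}\,dy$. This function is smooth
and nonnegative, and
$$
k(x_0)=k'(x_0)=0,\qquad k''+2k'S'/S=-2\cos x .
$$
Integration by parts gives $H'=\int(k''Z^2-2kZ_x^2)\,dx$. Since $S''=-S/2$ and $Z(t,0)=0$,
Picone's identity reads
$$
0\le\int_0^{x_0}k\Big(Z_x-\frac{S'}SZ\Big)^2dx
=\int_0^{x_0}\Big(kZ_x^2+\Big(\frac{k'S'}S-\frac k2\Big)Z^2\Big)dx .
$$
Hence $H'+H\le\int(k''+2k'S'/S)Z^2\,dx$, as required. $\blacksquare$

\begin{proposition}\label{A2}
Let $\rho$ be a smooth positive solution of the heat equation on
$(t-\tau,t]\times[0,x_1]$ with $\rho_x(\cdot,0)=0$. If
$\Vert\rho(t,\cdot)-1\Vert_{L^1(0,x_1)}\le\delta\le1$, then
$|\rho_x(t,x)|\le C\delta^{3/4}$ on $[0,x_0]$, where $C$ depends only on $\tau$.
\end{proposition}

{\bf Proof.} Let $n(s)=\int_0^{x_1}\rho(s,x)\cos\frac{\pi x}{2x_1}\,dx$. Then
$$
n'=\frac\pi{2x_1}\rho(s,x_1)-\frac{\pi^2}{4x_1^2}n\ge-n,
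$$
so $n(s)\le e^\tau n(t)\le C$ for $t-\tau<s\le t$. Thus the even extension of $\rho$ is
bounded in $L^1((t-\tau,t)\times(-2.3,2.3))$. Since $x_0<2.3$, the interior estimates for
the heat equation give $\Vert\rho(t,\cdot)\Vert_{C^7[0,x_0]}\le C$. It remains to apply to
$v=\rho(t,\cdot)-1$ the Gagliardo--Nirenberg inequality
$$
\Vert v'\Vert_{C[0,x_0]}\le C\Vert v\Vert_{L^1(0,x_0)}^{3/4}\Vert v\Vert_{C^7[0,x_0]}^{1/4}.
\qquad\blacksquare
$$

\end{document}
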